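# Maintaining Near-Optimal Probabilistic Wavelet Synopses with Linear Sketches

Claude

*Autonomous unpublished manuscript*

A probabilistic wavelet synopsis rounds the Haar coefficients of an $N$-cell data vector at random. Its answers are unbiased, about $B$ coefficients survive, and the largest standard error of a reconstructed value is minimized. Garofalakis and Gibbons introduced these synopses and left open whether one can be kept optimal while the data changes. We show that it can be kept near-optimal without storing the data, and we nearly determine the cost for linear sketches.

Let $\Lambda=\log N/(\log B+\sqrt{\log N})$. For absolute error and fixed $\delta>0$, we give a linear sketch with $B\cdot2^{O(\Lambda\log\log N+(\log\log N)^2)}$ counters. After any fixed sequence of insertions and deletions, it returns an exactly unbiased synopsis of expected size at most $(1+\delta)B$. Its error is at most that of the best independently rounded synopsis of size $B$, plus an inverse-polynomial fraction of the norm of the data. Conversely, any real linear sketch with at least $B$ counters that comes within constant factors of this size and error needs $B\cdot2^{\Omega(\Lambda)}/\log N$ counters, even if its rounding is correlated. For polylogarithmic $B$, the sketch size is therefore $2^{\tilde\Theta(\sqrt{\log N})}$.

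For relative error with sanity bound $S$, data bounded by $M\ge S$, and optimal error at most 1, the upper bound is multiplied by $(M/S)^2$. For $B\ge2\log N+2$ and $M\ge2S$, every streaming algorithm needs $\Omega(\min\{N,B(M/S)^2\})$ bits.

Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*query processing*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Wavelets, data streams, randomized rounding, linear sketches, lower bounds

## 1. INTRODUCTION

A wavelet synopsis replaces a large data vector by a few Haar coefficients, from which queries are answered approximately [Matias et al. 1998]. Keeping the largest normalized coefficients minimizes the total squared error, but may leave individual answers far off. Garofalakis and Gibbons [2004] proposed rounding the coefficients at random instead. Every value and range sum is then estimated without bias, and an optimization over the whole coefficient tree minimizes the worst standard error of a value.

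### 1.1 The Problem with Updates

That optimization assumes static data. Section 7 of Garofalakis and Gibbons [2004] poses the problem of preserving optimality under updates, and asks whether probabilistic counting techniques could help. The obstacle is that the best probability for a coefficient depends on its ancestors and on its entire subtree. Most of those coefficients are too small for a sketch to recover.

Later work turned to deterministic synopses that minimize the maximum error [Garofalakis and Kumar 2005; Guha and Harb 2008]. These cannot be maintained in small space under general updates. With $B>\log N$, an $\alpha$-approximate deterministic synopsis reveals a single spike of height $2\alpha+2$ among values in $[-1,1]$. Detecting such a spike takes $\Omega(N/\alpha^2)$ bits [Bar-Yossef et al. 2004].

### 1.2 Our Solution: Sketching the Optimization

The probabilistic optimum behaves differently. Our contributions are as follows.

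(1) **A maintenance algorithm** (Theorem 3.1). For absolute error and fixed $\delta$, a sketch of size $BN^{o(1)}$, with update time $N^{o(1)}$, yields an exactly unbiased synopsis of expected size at most $(1+\delta)B$. Its error matches the optimum for independent rounding with budget $B$, up to an inverse-polynomial term. Relative error costs a further factor $(M/S)^2$, provided that the optimal relative error is at most 1.

(2) **A nearly matching lower bound for real linear sketches** (Theorem 4.1). For polylogarithmic $B$, even a constant-factor approximation needs $2^{\Omega(\sqrt{\log N})}$ counters. Corollary 4.2 compares the two bounds for all $B$.

(3) **A lower bound for relative error** (Theorem 4.3). For $B\ge2\log N+2$, the factor $(M/S)^2$ is necessary until the space reaches $N$. This holds for every streaming algorithm, even without deletions.

Three ideas drive the proofs. First, the optimal cost of a subtree of small coefficients is given by a norm with $\log N$ levels of nesting. This norm is the fixed point of a contraction, so $O(\log\log N)$ nested sampling rounds suffice to estimate it. Second, a coefficient can be sampled together with its root path, if the sketch is prepared for every way in which energy may spread along that path. Third, a small sketch cannot be prepared for all of these ways.

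### 1.3 Outline

Section 2 fixes notation. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 treats multidimensional data. Sections 6 to 8 cover related work, remaining gaps, and conclusions.

## 2. WAVELET AND SKETCH BASICS

### 2.1 The Optimal Probabilistic Synopsis

Let $d\in\mathbb R^N$, where $N=2^n$, and let $c$ be its vector of unnormalized Haar coefficients. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

Cells are $n$-bit strings. The root of the *error tree* holds the overall average, and the other nodes are the strings of length less than $n$. The path of a cell $x$ consists of the root and the proper prefixes of $x$, so it has $L=n+1$ nodes. We have
$$d_x=\sum_{i\in\mathrm{path}(x)}\pm c_i,$$
where the sign at a prefix is determined by the next bit of $x$. Let $T_i$ be the subtree rooted at $i$.

An *unbiased synopsis* is a random vector $C$ with $E[C]=c$. Its size $|C|$ is its number of nonzeros, and $\hat d$ is its inverse Haar transform. Its error is $\max_x\sqrt{\mathrm{Var}(\hat d_x)}/w_x$. For *absolute error*, $w_x=1$. For *relative error*, $w_x=\max\{|d_x|,S\}$.

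Rounding $c_i$ to $c_i/y_i$ with probability $y_i$, and to zero otherwise, gives variance $v_i=c_i^2(1/y_i-1)$. Hence the least expected size at which independent rounding attains error $\varepsilon$ is
$$B^*(\varepsilon)=\min\Big\{\sum_i\frac{c_i^2}{c_i^2+v_i}\;:\;v\ge0,\ \sum_{i\in\mathrm{path}(x)}v_i\le\varepsilon^2w_x^2\ \text{ for all }x\Big\}.$$
Throughout, $0/0=0$. The optimum of Garofalakis and Gibbons [2004, Sections 3.4 and 3.5] is $\mathrm{OPT}_B=\inf\{\varepsilon:B^*(\varepsilon)\le B\}$. Scaling $v$ shows that
$$B^*(\varepsilon/t)\le t^2B^*(\varepsilon)\qquad(t\ge1).\tag{1}$$

### 2.2 Linear Sketches

A *linear sketch* with $k$ counters stores $Ac$, where $A$ is a random real $k\times N$ matrix independent of the data. A randomized decoder sees $A$ and $Ac$. Changing one cell changes at most $L$ coefficients, so linear sketches support insertions and deletions.

For a vector $z$ on the tree, the *energy* of node $i$ is $\mu(i)=\sum_{j\in T_i}z_j^2$. The node is *$\theta$-heavy* if $\mu(i)\ge\theta\|z\|^2$. "With high probability" (w.h.p.) means with failure probability at most $N^{-a}$, for a constant $a$ as large as needed. We use three standard sketches.

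**(S1)** CountSketch with $O(K\log N)$ counters estimates every $z_i$, w.h.p., within $\|z_{-K}\|/\sqrt K$. Here $z_{-K}$ is $z$ without its $K$ largest entries in magnitude [Charikar et al. 2004].

**(S2)** A single CountSketch table with $K$ counters gives an exactly unbiased estimate of each $z_i$, with variance at most $\|z\|^2/K$.

**(S3)** An *energy sketch* with parameters $(\theta,\xi)$ has $\theta^{-1}\mathrm{poly}(L/\xi)$ counters. W.h.p., it gives for all $i$
$$|\hat z_i-z_i|\le\xi\sqrt\theta\,\|z\|,\qquad|\hat\mu(i)-\mu(i)|\le\xi\big(\mu(i)+\theta\|z\|^2\big).$$
The first bound is (S1). For the second, hash the subtrees at each depth into $O(1/(\xi\theta))$ buckets, estimate the energy of each bucket as in Alon et al. [1999], and take medians. This is the Group-Count Sketch of Cormode et al. [2006].

We always take $\xi\le1/100$. For $\theta'\ge\theta$, a node is *declared* $\theta'$-heavy if $\hat\mu(i)\ge2\theta'\hat\mu(\mathrm{root})$. A declared node is $\theta'$-heavy, and any other node has $\mu(i)\le3\theta'\|z\|^2$.

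In the analysis we replace the answers of any failed estimation sketch by exact values. This changes the process only with inverse-polynomial probability, which Section 3.6 accounts for. Unbiasedness will not depend on this replacement.

## 3. MAINTAINING PROBABILISTIC WAVELET SYNOPSES

THEOREM 3.1. *Fix a constant $\gamma\ge1$. Let $B\ge1$, $0<\delta<1$ and $M\ge S>0$, and let $1\le r\le L$ be an integer. Put $R=M/S$ and $\ell=\log(L/\delta)$. There is a linear sketch with*
$$R^2\,(B+N^{1/r})\,L^{O(r)}\,2^{O(\ell^2)}$$
*counters and update time $L^{O(r)}2^{O(\ell^2)}$ that has the following guarantee for relative error. For every $d$ with $\max_x|d_x|\le M$ and $\mathrm{OPT}_B\le1$, the output $C$ satisfies:*

(i) *$E[C]=c$, and coefficients on a common path are uncorrelated;*

(ii) *$E|C|\le(1+\delta)B$;*

(iii) *$\mathrm{Var}(\hat d_x)\le(\mathrm{OPT}_B^2+N^{-\gamma})\,w_x^2$ for every cell $x$.*

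*For absolute error, the same holds with $R=1$ for every $d\in\mathbb R^N$, with (iii) replaced by $\mathrm{Var}(\hat d_x)\le\mathrm{OPT}_B^2+N^{-\gamma}\|c\|^2$.*

If the bound exceeds $N$, we store the data. We may therefore assume that $R^2$, $1/\delta$, and the number of component sketches are at most $N$. We prove (ii) with $O(\delta)$ in place of $\delta$, for $\delta$ below a small constant.

### 3.1 The Cost of a Subtree

For a small coefficient, the cost $c_i^2/(c_i^2+v_i)$ is close to $c_i^2/v_i$. The optimum for the latter cost is explicit. For a vector $z$ on the tree, define
$$G(i)=|z_i|+H(i),\qquad H(i)^2=\sum_{j\text{ a child of }i}G(j)^2.$$
Fix a node $I$. The *share* of $i\in T_I$ is
$$s_i=\frac{|z_i|}{G(i)}\prod_j\Big(1-\frac{|z_j|}{G(j)}\Big),\tag{2}$$
where $j$ ranges over the proper ancestors of $i$ in $T_I$.

LEMMA 3.2. *If $v\ge0$ has path sums at most $a$ in $T_I$, then $\sum_{i\in T_I}z_i^2/v_i\ge G(I)^2/a$. The shares have path sums at most 1, and $\sum_{i\in T_I}z_i^2/s_i=G(I)^2$. Moreover, $\mu(I)\le G(I)^2\le L\mu(I)$.*

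PROOF. The first two claims follow by induction from
$$\frac{z_I^2}{v_I}+\frac{H(I)^2}{a-v_I}\ge\frac{(|z_I|+H(I))^2}{a},$$
with equality at $v_I=a|z_I|/G(I)$. Induction also gives $\mu\le G^2$. Taking $v_i=1/L$ gives $G^2\le L\mu$. □

Sampling at every level of this recurrence would cost a factor exponential in $L$. We use a different recurrence. Put $G_0(I)=\sqrt{\mu(I)}$ and
$$G_{t+1}(I)=|z_I|+\Big(\sum_{j\in T_I\setminus\{I\}}|z_j|\big(2G_t(j)-|z_j|\big)\Big)^{1/2}.\tag{3}$$

LEMMA 3.3. *For all $t$ we have $\sqrt\mu\le G_t\le G$. For $t\ge1$ we have $G\le L^{2^{-t}}G_t$.*

PROOF. The identities $G(j)^2-H(j)^2=z_j^2+2|z_j|H(j)$ telescope to
$$H(I)^2=\sum_{j\in T_I\setminus\{I\}}\big(z_j^2+2|z_j|H(j)\big).$$
Write $G_t(j)=|z_j|+H_t(j)$. Then (3) is this same equation with $H_{t+1}$ on the left and $H_t$ on the right. By induction, $0\le H_t\le H$, and
$$H_{t+1}(I)^2\ge\mu(I)-z_I^2\ge H(I)^2/L.$$
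This proves the first claim and the case $t=1$. Finally, if $H\le\kappa H_t$ everywhere with $\kappa\ge1$, then $H\le\sqrt\kappa\,H_{t+1}$ everywhere. □

### 3.2 Sampling a Node with Its Path

Put $\tau=3L$, and fix $\theta\le1/\tau$ and *checkpoint depths* $e_1<\dots<e_p$. Consider the nondecreasing words $\omega$ over $\{1,\dots,p\}$ of length at most $\tau$. There are at most $(\tau+1)^p$ of them. Each nonempty word has its own pairwise independent hash function $h_\omega$ from nodes to uniform bits.

Let $z^\emptyset=z$. The vector $z^{\omega j}$ keeps the entries of $z^\omega$ in the subtrees of those depth-$e_j$ nodes $J$ with $h_{\omega j}(J)=1$. It is zero elsewhere. We store an independent energy sketch, with threshold $\theta$, of every $z^\omega$.

Let $i$ have depth $e_p$. Let $i_1,\dots,i_p=i$ be its ancestors at the checkpoints, and put $i_{p+1}=i$. The decoder runs the following procedure.

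> **Descend**($i$). Start with $\omega=\emptyset$. For $j=1,\dots,p$, perform round $j$:
>
> While $|\omega|<\tau$, and in $z^\omega$ node $i_{j+1}$ is not declared $\theta$-heavy and node $i_j$ is not declared $1/\tau$-heavy, replace $\omega$ by $\omega j$. If a replacement gives $h_\omega(i_j)=0$, halt with $W_i=0$.
>
> Let $\omega_j$ be the word at the end of round $j$. After round $p$, return $W_i=2^{|\omega_p|}$.

Unless the procedure has halted, $z^\omega$ agrees with $z$ on $T_{i_j}$ throughout round $j$.

LEMMA 3.4.

(a) *Whatever the sketches answer, $E[W_i]=1$. If $p=1$, the weights of distinct nodes are uncorrelated.*

(b) *If $\omega$ is the final word, then $E[W_i^2\|z^\omega\|^2]\le e^3\|z\|^2$. Also, $\mu(i)\mathrm{Var}(W_i)=O(\tau\theta)\|z\|^2$.*

(c) *Suppose $0<W_i<2^\tau$. Then $i$ is $\theta$-heavy in $z^{\omega_p}$. For each $j<p$, either $i_{j+1}$ is declared $\theta$-heavy in $z^{\omega_j}$, or $\mu(i_{j+1})\le3\theta\tau\mu(i_j)$.*

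PROOF. Let $W$ be the current weight, initially 1. Each step doubles or zeroes $W$, using a hash function independent of everything consulted before. So $W$ is a martingale. When $p=1$, all nodes still running at a given step use the same fresh hash function, so their increments are conditionally pairwise independent. This proves (a).

Let $Y=W^2\|z^\omega\|^2$, and consider a step of round $j$. The procedure survives with probability $1/2$. Given survival, pairwise independence bounds the expected new energy by $(\|z^\omega\|^2+\mu(i_j))/2$. The expected new value of $Y$ is therefore at most
$$W^2\big(\|z^\omega\|^2+\mu(i_j)\big)\le(1+3/\tau)Y.$$
There are at most $\tau$ steps, so $E[Y]\le e^3\|z\|^2$ at all times. A step increases $\mu(i)W^2$ in expectation by $\mu(i)W^2\le3\theta Y$. Summing over the steps proves (b).

Part (c) follows from the exit conditions. □

### 3.3 Sketching the Cost of a Subtree

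LEMMA 3.5. *For $0<\theta,\eta\le1/2$, there is a linear sketch with $\theta^{-1}2^{O(\log^2(L/\eta))}$ counters that w.h.p. estimates $G(I)$ within a factor $1\pm\eta$ for every $\theta$-heavy node $I$. Its update time is $2^{O(\log^2(L/\eta))}$.*

PROOF. Put $t^*=\lceil\log(4L/\eta)\rceil$ and $\eta_t=3^{t-t^*}\eta/4$. Let $\zeta=(\eta_0/L)^{a}$ for a large constant $a$, so that $1/\zeta=\mathrm{poly}(L/\eta)$. For every threshold $\theta$, we construct a sketch $\mathcal E_t(\theta)$ that w.h.p. estimates $G_t$ within $1\pm\eta_t$ at all $\theta$-heavy nodes. By Lemma 3.3, $\mathcal E_{t^*}(\theta)$ suffices. An energy sketch serves as $\mathcal E_0(\theta)$.

To construct $\mathcal E_{t+1}(\theta)$, use an independent copy of Section 3.2 for each depth. Take that depth as the only checkpoint, and use energy sketches with parameters $(\zeta\theta,\zeta)$. Attach a copy of $\mathcal E_t(\zeta\theta)$ to every $z^\omega$.

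Let $\phi_j=|z_j|(2G_t(j)-|z_j|)$. Then $|z_j|G_t(j)\le\phi_j\le L\mu(j)$. By Markov's inequality, no weight equals $2^\tau$, except with probability $N2^{-\tau}$. Every node $j$ with $W_j>0$ is then heavy in its final vector, where its subtree is intact. Substituting the estimates of $z_j$ and $G_t(j)$ gives
$$|\hat\phi_j-\phi_j|\le2\eta_t\phi_j+O(\zeta\sqrt L)\,\mu(j).$$

Fix a $\theta$-heavy node $I$, and let all sums range over $T_I\setminus\{I\}$. We have $\sum\mu(j)\le L\mu(I)$. Lemma 3.4 gives
$$\mathrm{Var}\Big(\sum W_j\phi_j\Big)=O(L^3\tau\zeta)\,\mu(I)^2,\qquad E\sum W_j\mu(j)\le L\mu(I).$$
So, with probability at least $0.9$,
$$\sum W_j\hat\phi_j=(1\pm2\eta_t)\sum\phi_j\pm O\big(\sqrt{L^3\tau\zeta}\big)\mu(I).$$
Take the square root of the positive part and add $|\hat z_I|$. Since $\sqrt{\mu(I)}\le G_{t+1}(I)$, the result is $(1\pm3\eta_t)G_{t+1}(I)$. The median of $O(\log N)$ independent copies is accurate for all heavy $I$ w.h.p.

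Each of the $t^*$ rounds multiplies the size and the update time by $\mathrm{poly}(L/\eta)$. □

### 3.4 Planning for a Target Error

For a large constant $a_0$, set
$$\xi=(\delta/L)^{a_0},\qquad g=\lceil L/r\rceil,\qquad F=2^g\le4N^{1/r},\qquad\theta=\frac{\xi}{R^2(B+F)}.$$
Fix $\varepsilon>0$ with $B^*(\varepsilon)\le3B$. For relative error, assume also that $\varepsilon\le1$. For absolute error, read $S=M=R=1$ in the formulas below.

Put $b_x=\varepsilon^2w_x^2$, and let $b_i$ be the minimum of $b_x$ over the cells below $i$. Any feasible $v$ has $v_i\le b_i$, so
$$\sum_i\min\{1,c_i^2/b_i\}\le6B.\tag{4}$$

**3.4.1 Removing the Large Coefficients.** Let $\Delta=\delta\varepsilon S/L$. By (4), after at most $6B$ coefficients are removed, the rest have energy at most $6B\varepsilon^2M^2$. Hence (S1), with $K=O(BR^2L^2/\delta^2)$, estimates all coefficients within $\Delta/3$.

Let $\bar c$ keep the estimates of magnitude above $2\Delta/3$, and put $z=c-\bar c$. Then $|z_i|\le\min\{|c_i|,\Delta\}$, and (4) gives
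$$\|z\|^2\le6B\varepsilon^2M^2,\qquad\theta\|z\|^2\le6\xi\varepsilon^2S^2.\tag{5}$$
All other sketches are independent of $\bar c$. By linearity, we turn them into sketches of $z$ at decoding time.

The *skeleton* $\mathcal K$ consists of the support of $\bar c$ and all its ancestors. Let $\mathcal P$ be the set of roots of the maximal subtrees outside $\mathcal K$. On these subtrees, $z=c$.

LEMMA 3.6. $\sum_{i\in\mathcal K\cup\mathcal P}\Delta^2/b_i=O(LB)$.

PROOF. For each $i\in\mathcal K$, we find $j\in T_i$ with $\Delta^2/b_i\le36\min\{1,c_j^2/b_j\}$.

If the weights below $i$ are within a factor 2 of one another, take any $j\in T_i$ with $\bar c_j\ne0$. Then $|c_j|\ge\Delta/3$ and $b_j\le4b_i$.

Otherwise, there are cells $x,x'$ below $i$ with $w_{x'}>2w_x$, and so $|d_x-d_{x'}|>w_{x'}/2$. Some $j\in T_i$ on one of their paths has $|c_j|\ge w_{x'}/(4L)$. As $\varepsilon\le1$, this gives $c_j^2/b_j\ge1/(16L^2)$, while $\Delta^2/b_i\le1/L^2$.

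Each $j$ is chosen at most $L$ times, so (4) bounds the sum over $\mathcal K$. A node of $\mathcal P$ contributes no more than its parent, or at most 1 if it is the root. □

For relative error, reconstructing the data from $\bar c$ has error at most $L\Delta\le\delta S$. This gives every $w_x$ within a factor $1\pm\delta$. From now on, $b_x$ and $b_i$ denote the values computed from these estimated weights. They, and the optimal size, change only by factors $1\pm O(\delta)$. In both error models, $b_x$ is now constant below each $I\in\mathcal P$.

Define the *floor* $f_i=\delta b_i/L$. Note that $f_i\ge\Delta^2$.

**3.4.2 Optimizing on the Skeleton.** A *plan* assigns a number $a_i\ge f_i$ to each $i\in\mathcal K\cup\mathcal P$, so that the sum along each $\mathrm{path}(x)$ is at most $(1+\delta)b_x$. Its cost is
$$\Psi(a)=\sum_{i\in\mathcal K}\frac{c_i^2}{c_i^2+a_i}+\sum_{I\in\mathcal P}\frac{G(I)^2}{a_I}.$$

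LEMMA 3.7. *From an energy sketch of $z$ with parameters $(\theta,\xi)$, and the sketch of Lemma 3.5 with $\eta=\xi$, we can w.h.p. compute a plan with $\Psi(a)\le B^*(\varepsilon)+O(\delta B)$ and a number $\hat B(\varepsilon)=B^*(\varepsilon)\pm O(\delta B)$.*

PROOF. Take an optimal $v$ for the limits $b_x$. Put $a_i=v_i+f_i$ on $\mathcal K$, and let $a_I$ be the largest path sum of $v+f$ in $T_I$. This is a plan, because $b_x$ is constant below $I$. In $T_I$ we have $c_i^2\le f_i$, so Lemma 3.2 gives
$$\frac{G(I)^2}{a_I}\le\sum_{i\in T_I}\frac{c_i^2}{v_i+f_i}\le\sum_{i\in T_I}\frac{c_i^2}{v_i+c_i^2}.$$
Conversely, any plan extends to the whole tree by $v_i=a_Is_i$, at cost at most $\Psi(a)$. By the scaling argument behind (1), $\min\Psi=(1\pm O(\delta))B^*(\varepsilon)$.

For $i\in\mathcal K$, estimate $c_i^2$ by
$$u_i=\big(|\bar c_i+\hat z_i|+2\xi\varepsilon S\big)^2\ \ge\ c_i^2+\xi^2\varepsilon^2S^2.$$
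For $I\in\mathcal P$, estimate $G(I)^2$ by Lemma 3.5 if $I$ is declared $\theta$-heavy, and by zero otherwise. By (5), each estimate has relative error at most $\delta$ plus additive error $O(L\xi\varepsilon^2S^2)$.

The $i$th term of $\Psi$ has slope at most $1/f_i$ in the estimated quantity. By Lemma 3.6, the additive errors total $O(\xi L^5B/\delta^3)\le\delta B$, uniformly over all plans. Minimize the estimated cost, which is convex in $a$, and let $\hat B(\varepsilon)$ be the minimum. □

### 3.5 Rounding According to the Plan

Each depth $e$ has its own independent group of sketches. The group uses Section 3.2, with checkpoints at $e$ and at the depths $0,g,2g,\dots$ less than $e$. For every word $\omega$, it stores three independent sketches of $z^\omega$:

- an energy sketch with parameters $(\theta,\xi)$;
- the sketch of Lemma 3.5 with $\eta=\xi$;
- a table (S2), giving unbiased estimates $Z_i^\omega$ of variance at most $\nu_\omega=\xi^2\theta\|z^\omega\|^2$.

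Every retention probability below is clipped to $[N^{-2},1]$.

**3.5.1 Skeleton Nodes.** For $i\in\mathcal K$, let $y_i=u_i/(u_i+a_i)$. Output $C_i=(\bar c_i+Z_i^\emptyset)/y_i$ with probability $y_i$, and zero otherwise. Since $c_i^2+\nu_\emptyset\le u_i$,
$$\mathrm{Var}(C_i)\le a_i+\nu_\emptyset\le a_i+f_i.\tag{6}$$

**3.5.2 Other Nodes.** Let $i\in T_I$ with $I\in\mathcal P$. Run Descend($i$), and let $\omega$ be the final word. If $W_i\in\{0,2^\tau\}$, output $C_i=W_iZ_i^\omega$. Otherwise $i$ is $\theta$-heavy in $z^\omega$, and $u_i=(|\hat z_i|+3\xi\sqrt{\hat\mu(i)})^2$ satisfies
$$z_i^2+\nu_\omega\le u_i\le(1+\delta)z_i^2+O(\xi^2/\delta)\,\mu(i).\tag{7}$$

Call the descent *complete* if every round $j$ ended with $i_{j+1}$ declared $\theta$-heavy. In that case, each node on the path from $i_j$ to $i_{j+1}$ is $\theta$-heavy in $z^{\omega_j}$, and its subtree is intact. We can thus estimate every ratio in (2) within $3\xi$ and clip it to $[0,1]$. This gives $|\hat s_i-s_i|\le3L\xi$, and hence $a_I|\hat s_i-s_i|\le f_i$.

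Put $\hat v_i=a_I\hat s_i+f_i$ after a complete descent, and $\hat v_i=f_i$ otherwise. In both cases,
$$f_i\le\hat v_i\le a_Is_i+2f_i.$$
After a complete descent, also $\hat v_i\ge a_Is_i$. Let $y_i=W_iu_i/\hat v_i$. Output $C_i=W_iZ_i^\omega/y_i$ with probability $y_i$, and zero otherwise.

LEMMA 3.8. *Given the planning sketches, $E[C_i]=c_i$ for all $i$, and coefficients at different depths are independent. This holds even when estimates fail. With accurate estimates, $\mathrm{Var}(\hat d_x)\le(1+5\delta)b_x$ and $E|C|\le(1+2\delta)\Psi(a)+O(\delta B)$.*

PROOF. The tables (S2) are not used in any decision, all retention probabilities are positive, and $E[W_i]=1$. This proves unbiasedness. Different depths use independent groups.

For $i\in T_I$, we have $1/y_i\le1+\hat v_i/(W_iu_i)$. By (7), Lemma 3.4(b) and (5),
$$E[C_i^2]\le a_Is_i+2f_i+E\big[W_i^2(z_i^2+\nu_\omega)\big]\le a_Is_i+2f_i+z_i^2+O(\tau\theta)\|z\|^2\le a_Is_i+4f_i.$$
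The shares sum to at most 1 along a path. Together with (6), this proves the variance bound.

We turn to the size. The lower clipping and the events $W_i=2^\tau$ contribute $O(1/N)$ in total. The proof of Lemma 3.7 bounds the skeleton's contribution by $1+\delta$ times its part of $\Psi$, plus $\delta B$.

Call $i$ *thin* if $\mu(i_{j+1})\le3\theta\tau\mu(i_j)$ for some $j<p$. This depends only on $z$. If $i$ is not thin, then by Lemma 3.4(c) its descent is complete whenever $0<W_i<2^\tau$. Its contribution is thus at most
$$(1+\delta)\frac{z_i^2}{a_Is_i}+O(\xi^2/\delta)\frac{\mu(i)}{f_i}.$$
By Lemma 3.2 and $a_I\le2b_I$, these terms sum over $T_I$ to at most $(1+2\delta)G(I)^2/a_I$.

A thin node contributes at most $2\mu(i)/f_i$. A checkpoint node has at most $F$ descendants at the next checkpoint. Hence the thin nodes of any one depth have total energy at most
$$3rF\theta\tau\|z\|^2=O(r\tau\xi B\varepsilon^2S^2).$$
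Over all depths, they contribute $O(L^2r\tau\xi B/\delta)\le\delta B$. □

### 3.6 Summary of the Approach

PROOF OF THEOREM 3.1. Scan $\varepsilon$ downward through the powers of $1+\delta$. For relative error, start at 1. For absolute error, use an estimate of $\|c\|$ to start between $\sqrt L\|c\|$ and $O(\sqrt L\|c\|)$. In both cases $B^*\le B$ at the start. (If $c=0$, the output is zero for any choice of $\varepsilon$.)

Let $a_1\delta B$ be the error bound for $\hat B$ in Lemma 3.7. Stop when $\hat B(\varepsilon)>(1+a_1\delta)B$, or when $\varepsilon^2$ is safely below the additive term in (iii). By (1) and induction, every visited $\varepsilon$ has $B^*(\varepsilon)\le(1+O(\delta))B$. So Lemma 3.7 applies, with a union bound over the grid.

If the first stopping condition holds, then $B^*(\varepsilon)>B$, and so $\varepsilon\le\mathrm{OPT}_B$. Move a constant number of further steps down the grid to absorb the factors $1+O(\delta)$ in the variance. Then plan and round. Lemma 3.8 gives (i), and gives (ii) and (iii) when all estimates are accurate.

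If failed estimates leave a probability undefined, set it to 1. In every execution, $|C_i|\le N^{O(1)}\|c\|$, with an absolute constant in the exponent. A small enough inverse-polynomial failure probability therefore adds at most $\delta B$ to the size, and at most half the additive term to the variance.

There are $L$ groups, each with at most $(\tau+1)^{r+1}$ words. Each word needs $\theta^{-1}2^{O(\ell^2)}$ counters. This gives the stated size and update time. □

Only hash functions of constant independence are needed. For polynomially bounded integer data, each counter takes $O(\log N)$ bits.

## 4. LOWER BOUNDS

### 4.1 Absolute Error

The next theorem makes no assumption about correlations among the output coefficients.

THEOREM 4.1. *Let $k\ge B\ge1$ and $\alpha_1,\alpha_2\ge1$. Suppose that a real linear sketch with $k$ counters returns, for every $d\in\mathbb R^N$, an unbiased synopsis with*
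$$E|C|\le\alpha_1B,\qquad\max_x\mathrm{Var}(\hat d_x)\le\alpha_2\big(\mathrm{OPT}_B^2+\|c\|^2/N\big),$$
*where $\mathrm{OPT}_B$ refers to absolute error. Then*
$$(\alpha_1\alpha_2)^2=\Omega\Big(\frac{n}{\log(kn)\,\log(kn/B)}\Big).$$

In the hard input, most coefficients have no significant ancestor. To meet the size bound, the decoder must give each of them nearly a whole path's variance. We then stack many such coefficients on one path and show that the decoder often cannot notice.

PROOF. For a large constant $a$, put
$$h=a\lceil\log(kn)\rceil,\quad q=4\lceil\log(kn/B)\rceil,\quad r=\Big\lfloor\frac{n-1}{2h}\Big\rfloor,\quad m=\lceil10\sqrt{rq}\rceil.$$
We may assume that $n$ is large, $\alpha_1\alpha_2\le n$, and $r\ge q$. Otherwise the claim is trivial.

**The input.** For $1\le l\le r$, *level $l$* consists of the nodes that are strings of length $2hl$. Draw a *profile* $\beta\in\{1,2\}^r$ uniformly. Let $D_j$ be a uniformly random subset of $\{0,1\}^{2h}$ that has size $2^{h\beta_j}$ and is closed under flipping the first bit. Put
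$$Q_l=D_1\times\dots\times D_l,\qquad K_l=|Q_l|,\qquad\rho=r^{-2},\qquad\sigma_l^2=1/(\rho K_l).$$
Mark each node of each $Q_l$ independently with probability $\rho$.

Every level-$l$ coefficient receives independent centered Gaussian *noise* of variance $1/(r4^{hl})$. A marked node $J$ also receives a *spike* $\sigma_lg_J$, where the $g_J$ are independent standard normals. All other coefficients are zero.

Let $x$ be a uniform cell below $Q_r$, and let $x_l$ be its level-$l$ ancestor. Averaged over the sets $D_j$, the cell $x$ is uniform and independent of $\beta$. For $\Pi\subseteq\{1,\dots,r\}$, let $E_\Pi$ denote expectation when the nodes $x_l$ with $l\in\Pi$ are also marked. Write $E_l=E_{\{l\}}$. This is $E_\emptyset$ conditioned on $x_l$ being marked.

**Step 1: The optimum is small.** Put $v_J=1$ at marked nodes with no marked proper ancestor, and $v_J=1/r$ at the other nodes of the $r$ levels. Path sums are at most 2. Let $V=\sum_Jc_J^2/v_J\ge\|c\|^2$. The probabilities $\min\{1,Bc_J^2/(v_JV)\}$ show that $\mathrm{OPT}_B^2\le2V/B$.

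Under $E_\emptyset$, spikes with no marked proper ancestor contribute at most $r$ to the mean of $V$. Other spikes contribute at most $r^3\rho=r$, and noise contributes at most $r$. Marking the nodes of $\Pi$ affects only the subtree of $x_1$, which contributes $O(r^32^{-h})$. So $E_\Pi V\le4r$. Also $E_\Pi d_x^2=O(r^32^{-h})\le r/B$. Thus, for every $\Pi$,
$$E_\Pi\,\hat d_x^{\,2}\le13\alpha_2r/B.\tag{8}$$

**Step 2: The sketch sees few nodes of a path.** Restrict the matrix $A$ to the $r$ levels and discard dependent rows. Change coordinates so that the sketched noise has identity covariance. Then the columns of each level have mean squared norm at most $\kappa=rk$.

Call $x_j$ *visible* if $\sigma_j^2\|A_{x_j}\|^2\ge n^{-3}$. Given $\beta$, this has probability at most $\sigma_j^2\kappa n^3$.

Given $A$, the sets $D_j$, and the marks, the counters are Gaussian with some covariance $\Sigma\succeq\mathrm{Id}$. For a marked node $J$ of level $l$, put $t_J=\sigma_l^2A_J^\top\Sigma^{-1}A_J$. Taking traces, and using the Sherman–Morrison formula, we get
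$$\sum_Jt_J\le k,\qquad\frac{t_J}{1-t_J}\le\sigma_l^2\|A_J\|^2.\tag{9}$$

Fix $l$, and write $t=t_{x_l}$. For $j\le l$, let $\psi_j$ be the mean of $\|A_J\|^2$ over the level-$l$ descendants of $x_j$. Then $E\psi_j\le\kappa$ and $t/\sigma_l^2\le\psi_l$. Put $\Gamma=2^{h/3}$. We bound $E_l[\mathbf 1_{\mathcal B}\,t/\sigma_l^2]$ for four bad events $\mathcal B$.

(a) *Some $x_j$ with $j>l$ is visible.* As $t\le1$ and $\sigma_j^2\le2^{-h}\sigma_l^2$, the bound is $r\kappa n^32^{-h}$.

(b) *Some $j<l$ has $\psi_j>\Gamma K_j$.* For a fixed $j$, the expectation equals $E_\emptyset\sum_Jt_J$, where the sum is over the marked level-$l$ nodes whose level-$j$ ancestor has this property. By Markov's inequality and a union bound, $Q_j$ contains such an ancestor with probability at most $\kappa/\Gamma$. By (9), the bound over all $j$ is $rk\kappa/\Gamma$.

(c) *Some $x_j$ with $j<l$ is visible and has $\psi_j<K_j/\Gamma$.* For a fixed $j$, given $A$ and $\beta$, this event depends only on $x_j$. So we may replace $\psi_l$ by $\psi_j$ in the expectation, which is then at most $(K_j/\Gamma)\sigma_j^2\kappa n^3$. The bound over all $j$ is $r\kappa n^3/(\rho\Gamma)$.

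(d) *At least $m$ indices $j<l$ have $K_j/\Gamma\le\psi_j\le\Gamma K_j$.* Fix $A$ and $x$, which fixes every $\psi_j$ and leaves $\beta$ uniform. As $\Gamma^2<2^h$, each index prescribes at most one value of $\beta_1+\dots+\beta_j$. A sum of $u$ of the $\beta$'s takes any given value with probability at most $u^{-1/2}$. Hence the number $X$ of such indices satisfies
$$E\binom Xq\le\sum_{\substack{u_1,\dots,u_q\ge1\\u_1+\dots+u_q\le r}}\prod_{i}u_i^{-1/2}\le e^q\Big(\sum_{u\ge1}u^{-1/2}e^{-qu/r}\Big)^q\le\big(e\sqrt{\pi r/q}\big)^q.$$
Since $\binom mq\ge(m/q)^q$, we get $\Pr[X\ge m]\le2^{-q}$. The bound is therefore $\kappa2^{-q}$.

Let $\mathcal B_l$ be the union of the four events. By the choice of $h$ and $q$,
$$E_l[\mathbf 1_{\mathcal B_l}\,t/\sigma_l^2]=o\big(B/(\alpha_2r)\big).\tag{10}$$
Let $\mathcal G_l$ be the event that $x_l$ is visible and $\mathcal B_l$ does not occur. On $\mathcal G_l$, level $l$ is the deepest visible level, and fewer than $m$ other levels are visible. In particular, the events $\mathcal G_l$ are disjoint. They depend only on $A$, $\beta$ and $x$.

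**Step 3: Half of the levels have large variance.** Let $B_l$ be the $E_\emptyset$-expected number of nonzero output coefficients at strings of length in $[2hl,2h(l+1))$. For $l=r$, include all longer strings. At least $r/2$ levels have $B_l\le2\alpha_1B/r$. Fix one of them.

Let $x'$ be $x$ with the bit following $x_l$ flipped. Let $\mathcal O$ be the event that $C$ is nonzero somewhere on the path of $x$ or $x'$, at or below $x_l$. Under $E_\emptyset$, given the sets $D_j$ and the output, a node at or below level $j$ lies on the path of $x$ with probability at most $1/K_j$. Hence
$$E_l[\mathbf 1_{\mathcal O}/\sigma_l^2]\le E_\emptyset[K_l\mathbf 1_{\mathcal O}]\le2\big(B_l+2^{-h}\alpha_1B\big)\le6\alpha_1B/r.\tag{11}$$

Let $\chi$ be the sign with which $c_{x_l}$ enters $d_x$, and let $s=\mathrm{sign}(g_{x_l})$. Unbiasedness gives $E_l[\hat d_x\chi s/\sigma_l]=\sqrt{2/\pi}$. Exchanging $x$ and $x'$ preserves the distribution and reverses $\chi$. Outside $\mathcal O$, it also preserves $\hat d_x$. So the complement of $\mathcal O$ contributes nothing, and
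$$E_l[\mathbf 1_{\mathcal O}\,\hat d_x\,\chi\,\bar s/\sigma_l]=\sqrt{2/\pi}.\tag{12}$$
Here $\bar s$ is the mean of $s$ given the counters and all randomness other than the Gaussians.

Under this conditioning, $g_{x_l}$ is normal with mean $\sqrt t\,Y$ and variance $1-t$, where $Y$ is a standard normal function of the counters. Therefore
$$\bar s^2\le\min\{1,\ tY^2/(1-t)\}.$$
We split (12) into three parts and apply Cauchy–Schwarz to each.

First consider $\mathcal B_l$. The mean of $\bar s^2$ over the counters is at most $2t$. By (8) and (10), this part is $o(1)$.

Next suppose that $\mathcal B_l$ does not occur and $x_l$ is not visible. By (9), $\bar s^2\le Y^2/n^3$. Split according to whether $Y^2\le10\ln N$, and use (11) and $1/\sigma_l^2\le N$. This gives
$$E_l[\mathbf 1_{\mathcal O}Y^2/\sigma_l^2]=O(n\alpha_1B/r).$$
By (8), this part is $O(\sqrt{\alpha_1\alpha_2}/n)=o(1)$.

The remaining part, on $\mathcal G_l$, is thus at least $1/2$. With (11), we obtain
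$$E_l\big[\mathbf 1_{\mathcal G_l}\,\hat d_x^{\,2}\big]\ge\frac{r}{24\alpha_1B}.\tag{13}$$

**Step 4: Stacking the levels.** Put each level into $\Pi$ independently with probability $1/m$. Fix $A$, the sets $D_j$, the original marks and $x$, and suppose that $\mathcal G_l$ holds. With probability at least $1/(em)$, the set $\Pi$ contains $l$ and no other visible level.

For such a $\Pi$, the covariance of the counters is $\Sigma+\Sigma'$, where $\Sigma$ is their covariance under $E_l$. Here $\Sigma'\succeq0$ and $\mathrm{tr}\,\Sigma'\le r/n^3\le1$. The ratio of the two Gaussian densities is everywhere at least
$$\det(\mathrm{Id}+\Sigma^{-1}\Sigma')^{-1/2}\ge e^{-1/2}.$$
Hence the average over $\Pi$ of $E_\Pi[\mathbf 1_{\mathcal G_l}\hat d_x^{\,2}]$ is at least $1/(5m)$ times the left side of (13). Summing over the disjoint events $\mathcal G_l$ and using (8),
$$\frac r2\cdot\frac1{5m}\cdot\frac r{24\alpha_1B}\le\frac{13\alpha_2r}B.$$
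Thus $\alpha_1\alpha_2=\Omega(r/m)=\Omega\big(\sqrt{n/(hq)}\big)$. □

COROLLARY 4.2. *Let $\Lambda=\log N/(\log B+\sqrt{\log N})$. For absolute error and fixed $\delta$, the guarantees of Theorem 3.1 are attained with*
$$B\cdot2^{O(\Lambda\log\log N+(\log\log N)^2)}$$
*counters. Any sketch as in Theorem 4.1 with constant $\alpha_1,\alpha_2$ has $k\ge B\cdot2^{\Omega(\Lambda)}/\log N$.*

PROOF. For the upper bound, take $r=\lceil2\Lambda\rceil$. Then $N^{1/r}\le\max\{B,2^{\sqrt n}\}\le B2^{2\Lambda}$.

For the lower bound, let $u=\log(kn/B)$. Theorem 4.1 gives $u(u+\log B)=\Omega(n)$. Whether or not $u\le\sqrt n$, it follows that $u=\Omega(\Lambda)$. □

### 4.2 Relative Error

THEOREM 4.3. *Let $S$ be an even positive integer and $M\ge2S$ an integer. Let $B\ge2L$ and $\alpha\ge1$. Suppose that a one-pass algorithm returns an unbiased synopsis, of any size, with relative error at most $\alpha\,\mathrm{OPT}_B+1/N$ whenever $\max_x|d_x|\le M$ and $\mathrm{OPT}_B\le1$. Then it uses $\Omega(\min\{N,\lfloor BR^2/(400\alpha^2)\rfloor\})$ bits, even on insertion-only streams.*

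PROOF. Let $m=\min\{N/2,\lfloor BR^2/(400\alpha^2)\rfloor\}$. In the INDEX problem, Alice holds $m$ bits and Bob must recover one of his choice. This takes $\Omega(m)$ bits of one-way communication [Kremer et al. 1999].

Alice writes each bit into a pair of sibling cells, as $(S,2S)$ or $(2S,S)$. She gives all other cells the value $3S/2$. Bob adds $M-2S$ to every cell outside his pair.

The nonzero coefficients now lie on Bob's path, apart from at most $m$ finest-level coefficients of magnitude $S/2$. Keep the former exactly, and keep each of the latter with probability $\min\{1,B/(2m)\}$. Bob's cells are then exact. Every other cell has value at least $M/2$ and variance at most $S^2m/(2B)$. Hence $\mathrm{OPT}_B^2\le2m/(BR^2)\le1/(200\alpha^2)$.

For large $N$, the algorithm therefore estimates Bob's first cell with standard deviation at most $S/5$. By Chebyshev's inequality, he recovers his bit with probability at least $0.84$. □

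## 5. EXTENSION TO MULTIDIMENSIONAL WAVELETS

Theorem 3.1 extends to the nonstandard Haar decomposition of a cube in any fixed dimension $D$. There, a node holds $2^D-1$ coefficients with a common support and has $2^D$ children.

Replace each such node by a chain of its coefficients. A value is again a signed sum along a path, now of length $O(\log N)$. A checkpoint node has $O(N^{1/r})$ descendants at the next checkpoint, and we use this number as $F$. Whenever the skeleton meets a chain, include the whole chain, and apply the argument of Lemma 3.6 at its head. The estimated weights are then still constant below each node of $\mathcal P$. The rest of the proof is unchanged, with constants depending on $D$.

## 6. RELATED WORK

The rounding scheme, the optimization problem, and the maintenance question are due to Garofalakis and Gibbons [2004]. Deligiannakis et al. [2005] gave a faster static construction. Matias et al. [2000], Gilbert et al. [2001], and Cormode et al. [2006] maintain the largest normalized coefficients, which addresses total squared error. Guha and Harb [2008] approximate the deterministic maximum-error optimum when the cells arrive once, in order. Ting [2018] and Karnin and Liberty [2019] maintain randomized summaries under insertions, but do not compete with the best wavelet synopsis of the given data.

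Combining subsampling with heavy-hitter detection goes back to Indyk and Woodruff [2005]. Related ideas underlie $\ell_p$ sampling [Monemizadeh and Woodruff 2010] and precision sampling [Andoni et al. 2011]. Nested sampling has been used for cascaded norms [Jayram and Woodruff 2009] and for geometric streams [Chen et al. 2023]. Section 3.2 builds on these ideas. Gaussian inputs and column norms are standard tools in lower bounds for sketches [Price and Woodruff 2011; Andoni et al. 2013]. We know of no earlier use of the contraction in Lemma 3.3 or of the random-profile argument in Theorem 4.1.

## 7. DISCUSSION

Estimating the optimal size is easier than producing the synopsis. The planning stage needs only $\theta\le\xi/(R^2B)$, so it estimates $B^*(\varepsilon)$ within $O(\delta B)$ using $R^2B\,2^{O(\ell^2)}$ counters. For absolute error, fixed $\delta$ and polylogarithmic $B$, this is $2^{O((\log\log N)^2)}$, far below the bound of Theorem 4.1.

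Several gaps remain. The exponents in Corollary 4.2 differ by a factor $\log\log N$ and an additive $(\log\log N)^2$. Theorem 4.1 concerns real linear sketches, and we do not prove it for arbitrary streaming algorithms. The two lower bounds are proved separately, so we do not show that their factors multiply. Our guarantees hold for streams chosen independently of the sketch's randomness. Finally, the constants are large, and we make no claim of practical efficiency.

## 8. CONCLUSIONS

For absolute error and fixed $\delta$, a probabilistic wavelet synopsis can be maintained under insertions and deletions with $BN^{o(1)}$ counters. It remains exactly unbiased, and it matches the independently rounded optimum up to a factor $1+\delta$ in expected size and an inverse-polynomial error term. For real linear sketches and polylogarithmic $B$, the required number of counters is $2^{\tilde\Theta(\sqrt{\log N})}$. When the optimal relative error is at most 1, relative error adds a quadratic dependence on $M/S$, which is unavoidable in the range covered by Theorem 4.3.
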